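\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof for Linear-Time Approximate\\ Delta-Separated Sparsity Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Bruhn and Schaudt (2017) showed that a simultaneous $(1-\epsilon)$-head and $(1+\epsilon)$-tail approximation of the $\Delta$-separated sparsity projection can be computed in $O(\epsilon^{-2}n)$ time.
We give a short proof by a different method: bisect on a Lagrange multiplier, stop early, and splice the two resulting solutions.
Both guarantees follow in a few lines from one error estimate, and the running time drops to $O(n\log(2/\epsilon))$.
\end{abstract}

\section{Introduction}

Many recovery algorithms in compressed sensing repeatedly replace a vector by a nearest vector with a prescribed kind of support.
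For neuronal spike trains, Hegde, Duarte and Cevher~\cite{HDC09} proposed supports that consist of at most $k$ indices, any two of them at distance at least~$\Delta$.
The \emph{$\Delta$-separated sparsity projection problem} asks, given $z\in\mathbb R^n$ and positive integers $k$ and $\Delta$, for a vector $z^*$ with such a support that is closest to $z$ in the Euclidean norm.

Consider an algorithm that chooses an admissible support and returns the vector $\hat z$ that equals $z$ there and vanishes elsewhere.
It is a \emph{$(1-\epsilon)$-head approximation} if always
\[
\|\hat z\|_2^2\ge(1-\epsilon)\|z^*\|_2^2,
\]
and a \emph{$(1+\epsilon)$-tail approximation} if always
\[
\|z-\hat z\|_2^2\le(1+\epsilon)\|z-z^*\|_2^2 .
\]
Throughout, $0<\epsilon\le1$.
Answering a question of Hegde, Indyk and Schmidt~\cite{HIS15}, Bruhn and Schaudt~\cite[Theorem~1]{BS17} obtained both guarantees in $O(\epsilon^{-2}n)$ time.
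We reprove their theorem in the following stronger form.

\begin{theorem}\label{thm:main}
The $\Delta$-separated sparsity projection problem admits a deterministic $O(n\log(2/\epsilon))$-time algorithm that is simultaneously a $(1-\epsilon)$-head and a $(1+\epsilon)$-tail approximation.
\end{theorem}

The proof in~\cite{BS17} uses two algorithms.
For the head, it deletes periodic windows at several shifts, solves each remaining piece for every cardinality, proves that these optima are concave, and distributes the budget $k$ among the pieces.
For the tail, it adds a classification of the indices as strong or weak, a reduced instance, and an inequality that converts head guarantees into tail guarantees.
Here a single bisection does both jobs.
One exchange argument takes the place of the concavity proof, and the tail bound needs no further construction.

\medskip
Our tools are known.
The closest work is that of M\k{a}dry, Mitrovi\'c and Schmidt~\cite{MMS18}.
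They use the same Lagrangian relaxation and dynamic program, together with a random perturbation, to project $\gamma$-bit inputs exactly in $O(n(\gamma+\log n))$ time with high probability.
They also use blocks of length $\Delta$ for a $2$-approximation, and they record an observation of Backurs and Tzamos that the projection is a shortest $k$-link path problem in a Monge graph.
For such paths, searching for a multiplier and splicing two solutions goes back to~\cite{BLP92,AST94}, and Chi and Lian~\cite{CL26} recently found an exact $O(n\log n)$ algorithm.
None of these bounds is linear in general.
Our splice is the classical exchange along alternating paths, which is applied to Lagrangian solutions in~\cite{BGS11}.
A search for a multiplier also underlies the tail approximation for tree sparsity in~\cite{HIS14}.

What we add is a starting interval for the search, and an analysis which shows that the number of bisection steps then needs to depend on $\epsilon$ only.

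\section{A combinatorial optimization formulation}

As in~\cite{BS17}, we pass to the weights $x_i=z_i^2$.
For a subset $I$ of $[n]=\{1,\ldots,n\}$ let $x(I)=\sum_{i\in I}x_i$.
Call $I$ \emph{separated} if its elements are pairwise at least $\Delta$ apart, and \emph{feasible} if in addition $|I|\le k$.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textsf{Separated Sparsity}\\[4pt]
\makebox[1.7cm][l]{\em Instance}Weights $x\in\mathbb R^n_{\ge0}$ and integers $k,\Delta\ge1$.\\[2pt]
\makebox[1.7cm][l]{\em Task}Maximize $x(I)$ over all feasible sets $I$.
}}
\end{center}

Let $I^*$ be an optimal set.
We denote the optimal head and tail by
\[
H=x(I^*)\qquad\text{and}\qquad T=x([n])-H .
\]
We will establish two properties of Algorithm~\ref{alg}, which is stated in Section~\ref{sec:head}.

\begin{lemma}\label{lem:head}
Algorithm~\ref{alg} takes $O(n\log(2/\epsilon))$ time and returns a feasible set $I$ with $H-x(I)\le\epsilon H$.
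\end{lemma}

\begin{lemma}\label{lem:tail}
The same set $I$ satisfies $H-x(I)\le\epsilon T$.
\end{lemma}

Theorem~\ref{thm:main} follows, because $\|z^*\|_2^2=H$ and $\|z-z^*\|_2^2=T$, while the restriction $\hat z$ of $z$ to $I$ has $\|\hat z\|_2^2=x(I)$ and $\|z-\hat z\|_2^2=T+H-x(I)$.

\section{Preliminaries}

Arithmetic operations and comparisons have unit cost, as in~\cite{BS17}.
We quote only one result: the $k$-th largest of $m$ numbers can be found deterministically in $O(m)$ time~\cite{BFPRT73}.
The original proof needs linear-time selection as well.

The next lemma turns a large and a small separated set into one of size~$k$.

\begin{lemma}\label{lem:splice}
Given separated sets $A,B$ with $|A|\ge k\ge|B|$, one can find in $O(n)$ time separated sets $I,J$ with
\[
|I|=k,\qquad |I|+|J|=|A|+|B|,\qquad x(I)+x(J)=x(A)+x(B).
\]
\end{lemma}
\begin{proof}
Merge $A$ and $B$ into one sorted list, in which a common index appears once for each set.
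Cut the list into \emph{runs} wherever two neighbours differ by at least~$\Delta$.
Neighbours within a run cannot come from the same set, so the $A$-part and the $B$-part of a run differ in size by at most one.

Start with $I=B$ and $J=A$ and, run by run, swap the two parts between $I$ and~$J$.
This preserves $|I|+|J|$ and $x(I)+x(J)$.
Both sets stay separated, since different runs are at least $\Delta$ apart.
The size of $I$ moves from $|B|$ to $|A|$ in steps of at most one, so we can stop when it equals~$k$.
\end{proof}

\section{Dynamic programming}

We drop the constraint on the size and instead charge a price $t\ge0$ per index.

\begin{lemma}\label{lem:dp}
Given $t\ge0$, one can find in $O(n)$ time a set $S_t$ that maximizes $x(S)-t|S|$ over all separated sets $S$ and contains only indices with $x_i>t$.
\end{lemma}
\begin{proof}
Let $D(i)$ be the maximum over the separated subsets of $[i]$, with $D(i)=0$ for $i\le0$.
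Distinguishing whether or not $i$ is used gives
\[
D(i)=\max\bigl(D(i-1),\;x_i-t+D(i-\Delta)\bigr).
\]
Compute $D(1),\ldots,D(n)$ and trace back a maximizer.
Discarding its indices with $x_i\le t$ does not decrease the objective.
\end{proof}

Comparing $S_t$ with $I^*$ and using $|I^*|\le k$, we get
\begin{equation}\label{eq:dual}
x(S_t)\ge H+t\,(|S_t|-k).
\end{equation}

\section{Head approximation}\label{sec:head}

Divide $[n]$ from left to right into \emph{blocks} of $\Delta$ consecutive indices, the last one possibly shorter.
A separated set meets each block at most once.

\begin{algorithm}[H]\caption{}\label{alg}
\makebox[1.3cm][l]{\em Input}An instance of \textsf{Separated Sparsity} and $\epsilon\in(0,1]$.\\
\makebox[1.3cm][l]{\em Output}A feasible set $I$.
\begin{algorithmic}[1]
\State If $|S_0|\le k$, return $I=S_0$.
\State Find the maximum weight in each block, and let $\tau$ be the $k$-th largest of these maxima, counted with multiplicity.
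\State Set $\lambda=0$ and $\mu=\tau$, and let $r$ be the least integer with $2^r\ge1+2/\epsilon$.
\For{$j=1,\ldots,r$}
\State Put $t=(\lambda+\mu)/2$. If $|S_t|>k$, set $\lambda=t$; otherwise set $\mu=t$.
\EndFor
\State Apply Lemma~\ref{lem:splice} to $A=S_\lambda$ and $B=S_\mu$, and return $I$.
\end{algorithmic}
\end{algorithm}

If the algorithm stops in line~1, it has found an optimal set in $O(n)$ time, and Lemmas~\ref{lem:head} and~\ref{lem:tail} hold.
So assume from now on that $|S_0|>k$.
Then there are more than $k$ blocks, and $\tau$ is defined.
Fewer than $k$ blocks contain a weight above $\tau$, whence $|S_\tau|<k$.
Thus $|S_\lambda|>k\ge|S_\mu|$ holds initially.
The loop preserves this, so line~7 returns a feasible set.

With the final values of $\lambda$ and $\mu$, put
\[
\delta=\mu-\lambda=2^{-r}\tau,\qquad a=|A|-k,\qquad b=k-|B|.
\]
Then $a,b\ge0$, and~\eqref{eq:dual} becomes
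\begin{equation}\label{eq:AB}
x(A)\ge H+\lambda a\qquad\text{and}\qquad x(B)\ge H-\mu b.
\end{equation}

\begin{lemma}\label{lem:error}
$H-x(I)\le\delta\min(a,b)$.
\end{lemma}
\begin{proof}
The second set $J$ of Lemma~\ref{lem:splice} has size $|A|-b=|B|+a$.
As $A$ is optimal at price $\lambda$ and $B$ at price $\mu$, we have $x(J)\le x(A)-\lambda b$ and $x(J)\le x(B)+\mu a$.
Inserting each bound in $x(I)=x(A)+x(B)-x(J)$ and applying~\eqref{eq:AB} gives
\[
x(I)\ge x(B)+\lambda b\ge H-\delta b
\quad\text{and}\quad
x(I)\ge x(A)-\mu a\ge H-\delta a.\qedhere
\]
\end{proof}

By the choice of $\tau$ there is a set $K$ of $k$ indices, from distinct blocks, each of weight at least~$\tau$.
This set yields both guarantees.

\begin{proof}[Proof of Lemma~\ref{lem:head}]
The indices of $K$ in odd-numbered blocks form a feasible set, and so do those in even-numbered blocks.
Hence $\tau k\le x(K)\le2H$.
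By Lemma~\ref{lem:error} and $b\le k$,
\[
H-x(I)\le\delta k=2^{-r}\tau k\le\frac{\epsilon}{2}\cdot2H=\epsilon H.
\]
The algorithm performs one selection, one splice and $O(r)$ computations of a set~$S_t$.
Each takes $O(n)$ time, and $r=O(\log(2/\epsilon))$.
\end{proof}

\section{Tail approximation}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
The total weight is $H+T$, and at least $b$ indices of $K$ lie outside~$B$.
With~\eqref{eq:AB} this gives
\begin{align*}
H+T&\ge x(A)\ge H+\lambda a,\\
H+T&\ge x(B)+\tau b\ge H+(\tau-\mu)b.
\end{align*}
The coefficients $\lambda$ and $\tau-\mu$ are non-negative, and their sum is $\tau-\delta=(2^r-1)\delta$.
Adding the two lines and applying Lemma~\ref{lem:error}, we conclude that
\[
2T\ge(2^r-1)\,\delta\min(a,b)\ge\frac{2}{\epsilon}\bigl(H-x(I)\bigr).\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Future work}

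For integer weights, the choice $\epsilon=1/(x([n])+1)$ forces $H-x(I)<1$.
Algorithm~\ref{alg} is then exact and takes $O(n\log(x([n])+2))$ time.
Whether the exact problem can be solved in linear time, a question raised in~\cite{BS17}, remains open to our knowledge.

For use in signal recovery, Bruhn and Schaudt also give an $O(\epsilon^{-2}\Delta n)$ head approximation for a variant that permits two spikes per window.
We have not treated that variant.
It would be interesting to know whether the present method can remove the factor~$\Delta$ there.

\end{document}
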